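# Compatible stable mixed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ribbonless, summary and ancestral graphs describe what remains of a directed acyclic graph (DAG) after marginalisation and conditioning. We ask when several such graphs on the same nodes can be generated by one DAG, whose hidden nodes are marginalised over or conditioned on differently for each graph. For ribbonless and summary graphs we give complete criteria. When the conditioning nodes are selection indicators, a family of ribbonless graphs has a common generating DAG as soon as every two of its members have one. For summary graphs the corresponding number is three, and for ancestral graphs no finite number suffices. For ancestral graphs, and for independence models, the problem is NP-complete even for two DAGs of which one is a subgraph of the other. We also show that no finite class of graphs can record the constraints that a common DAG places on two Gaussian studies of three variables.

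## 1. Introduction

*Introduction and motivation.* The DAG behind a set of data is seldom seen whole. Some variables are unrecorded, and others are held fixed by the way in which units are sampled. The remaining independence structure can be described by MC graphs [6], summary graphs (SGs) [12] or ancestral graphs (AGs) [7]. Sadeghi [8] introduced ribbonless graphs (RGs) and developed the theories of RGs, SGs and AGs in parallel. For each class he gave a generating function and studied which single graphs it produces from DAGs.

One intended use of these graphs is the comparison of studies; see [12] and [8, Section 9]. One starts from a known DAG and derives what each study should find. We ask the converse question. *If several studies of the same variables find different graphs, can one DAG account for all of them, the studies differing only in which hidden variables were conditioned on?*

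The answer separates the three classes. For RGs and SGs, the only obstructions come from arrows that leave certain easily recognised nodes. For AGs, minimal obstructions can involve arbitrarily many studies, and the problem is NP-complete for two. This gives a precise form to the remark in [8] that RGs lose the least information and AGs the most.

We have not found this question in the literature. The closest work combines studies of overlapping sets of variables by search or by satisfiability solvers [10, 11]. Carey et al. [2], extending [3], determine what can be learned about a DAG under one fixed selection set. The hardness result in [14] concerns one Markov equivalence class together with background knowledge, whereas our instances are fully specified DAGs.

Several of our ingredients are known. An arrow leaving a node that carries an arrowhead in an AG indicates real ancestry in spite of selection [9]. Such an arrow need not be a direct effect; see [13]. The paths that we use to create lines, arrows and arcs by selection come from [7], [8] and the M-structure of [5], respectively.

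*Structure of the paper.* Section 2 recalls the generating functions and Section 3 defines compatibility. Sections 4, 5 and 6 treat RGs, SGs and AGs. Section 7 compares the three classes. Section 8 discusses unequal node sets and linear systems. Most proofs are in the Appendix.

## 2. Basic definitions and concepts

*Mixed graphs.* Graphs have no loops. Two nodes may be joined by any subset of the four edges $i-j$ (line), $i\to j$, $j\to i$ (arrows) and $i\leftrightarrow j$ (arc). We write $H\subseteq H'$ if every edge of $H$ is an edge of $H'$. The children of $i$ in $H$ form the set $\mathrm{ch}_H(i)$. The ancestors of a set $X$ form the set $\mathrm{an}(X)$, and $\mathrm{An}(X)=X\cup\mathrm{an}(X)$.

A walk may repeat nodes and edges, and a path may not. A *V* is a path with three nodes. An inner occurrence of a node on a walk is a *collider* if both adjoining edges have an arrowhead at it. Two walks with the same ends are *endpoint-identical* if they have arrowheads at the same ends. A V is *closed* if its ends are joined by an edge that is endpoint-identical to it.

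*Generating functions.* Let the nodes of a DAG $G$ be partitioned into $N$, $M$ and $C$. The following graphs on $N$ are defined in [8, Algorithms 1–3].

- For $\alpha_{\rm RG}(G;M,C)$, first determine $\mathrm{An}(C)$ in $G$. As long as possible, add edges to close every V whose inner node is a collider in $\mathrm{An}(C)$ or a non-collider in $M$. Then delete $M\cup C$.
- For $\alpha_{\rm SG}(G;M,C)$, remove from this graph all arrowheads at nodes of $\mathrm{An}(C)$.
- For $\alpha_{\rm AG}(G;M,C)$, apply to the last graph the map $\alpha_{\rm SG.AG}$. Its first step closes, as long as possible, every V $j\to h\leftrightarrow i$ or $j\leftrightarrow h\leftrightarrow i$ with $h\in\mathrm{an}(i)$. Its second step replaces every arc $h\leftrightarrow i$ with $h\in \mathrm{an}(i)$ by $h\to i$.

Duplicate edges are merged throughout.

*Independence models.* Let $\mathcal J_m(H)$ be the independence model of $H$ under $m$-separation. The model $\alpha(\mathcal J_m(G);M,C)$ consists of the triples $\langle X,Y\mid Z\rangle$ over $N$ with $\langle X,Y\mid Z\cup C\rangle\in\mathcal J_m(G)$. By [8, Theorems 4 and 6],

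$$\mathcal J_m(\alpha_{\rm SG}(G;M,C))=\mathcal J_m(\alpha_{\rm AG}(G;M,C))=\alpha(\mathcal J_m(G);M,C).\tag{2.1}$$

## 3. Compatibility

*Studies.* Let $G$ be a DAG with observed nodes $N$ and hidden nodes $W$. A *study* is a partition $(M,C)$ of $W$.

RGs $H_1,\dots,H_k$ on $N$ are *compatible* if there are one DAG $G$ and studies $(M_t,C_t)$ with

$$H_t=\alpha_{\rm RG}(G;M_t,C_t),\qquad t=1,\dots,k.$$

They are *strongly compatible* if, in addition, all nodes of all $C_t$ can be taken to be childless. These nodes are then selection indicators, and the studies are differently biased samples from one population.

The same definitions apply to SGs, AGs and independence models, with $\alpha_{\rm SG}$, $\alpha_{\rm AG}$ and $\alpha$. The type matters: the same graphs may be compatible as AGs and incompatible as SGs.

*Population graphs.* The *population graph* of $G$ is $P=\alpha_{\rm RG}(G;W,\varnothing)$, which is what a study without selection would find. It is an acyclic directed mixed graph (ADMG), that is, it has no lines and no directed cycles.

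*Helly numbers.* The *Helly number* of a notion of compatibility is the least $h$ such that a family is compatible whenever all its subfamilies with at most $h$ members are.

## 4. Ribbonless graphs

*Anchored nodes.* Call a node *anchored* if it is the inner node of a collider V that is not closed, or a descendant of such a node. A graph is an RG, that is, it has no ribbon, exactly when no anchored node is an endpoint of a line or lies on a directed cycle.

One further condition is needed even for a single graph.

**Proposition 1.** *Every graph $\alpha_{\rm RG}(G;M,C)$ generated by a DAG has the following property:*

$$\text{if } a\to b,\ b\to a \text{ and } a\leftrightarrow b \text{ are edges, then so is } a-b.\tag{4.1}$$

The two-node graph with both arrows and an arc is therefore a small exception to the surjectivity stated in [8, Proposition 2]. Our proofs work directly from the algorithm and do not use that proposition.

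*The criterion.* For RGs $H_1,\dots,H_k$, let $D$ consist of the arrows $i\to j$ such that, for some $t$, the arrow lies in $H_t$ and $i$ is anchored in $H_t$.

**Theorem 1.** *Let $H_1,\dots,H_k$ be RGs on $N$ that satisfy (4.1).*

*(a) They are compatible if and only if every node that is anchored in two of them has the same children in both. The possible population graphs are exactly the ADMGs $P$ with $\mathrm{ch}_P(i)=\mathrm{ch}_{H_t}(i)$ whenever $i$ is anchored in $H_t$.*

*(b) They are strongly compatible if and only if $D\subseteq H_t$ for every $t$. The possible population graphs are then exactly the ADMGs $P$ with*

$$D\subseteq P\subseteq H_1\cap\dots\cap H_k.$$

Part (b) gives sharp bounds on the unselected graph from any number of selected ones.

**Example 1.** Let $Y$ have the arrows $p\to i\leftarrow q$ and $i\to j$, and let $Y'$ be obtained by exchanging $i$ and $j$. The node $i$ is anchored in both and has different children, so $Y$ and $Y'$ are incompatible. On the other hand, $Y$ is compatible with every undirected graph on its nodes. As an RG, it is strongly compatible with none of them.

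## 5. Summary graphs

*Headed nodes.* Call a node *headed* if some edge has an arrowhead at it. An SG is a graph without directed cycles in which no headed node is an endpoint of a line. For SGs $S_1,\dots,S_k$, let $D$ now consist of the arrows $i\to j$ such that, for some $t$, the arrow lies in $S_t$ and $i$ is headed in $S_t$.

**Theorem 2.** *Let $S_1,\dots,S_k$ be SGs on $N$.*

*(a) They are compatible if and only if every node that is headed in two of them has the same children in both.*

*(b) They are strongly compatible if and only if the following hold for every $t$:*

- *(S1) if $i\to j$ is in $D$, then $S_t$ contains $i\to j$ or $i-j$;*
- *(S2) if $i\to j\leftarrow i'$ is a V in $D$ and $j$ is not headed in $S_t$, then $S_t$ contains $i-i'$.*

*In either case, $D$ is the smallest possible population graph.*

**Corollary 1.** *ADMGs with the same arrows are strongly compatible as SGs, whatever their arcs. So is every family of undirected and bidirected graphs.*

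*Proof.* In the first case, $D\subseteq S_t$ for all $t$, so (S1) holds and (S2) is vacuous. In the second case, $D$ is empty. ∎

**Example 2.** On $\{a,i,i',j\}$, take

$$S_1:\ a\to i\to j\leftarrow i',\qquad S_2:\ i\to j\leftarrow i'\leftarrow a,\qquad S_3:\ i-j-i'.$$

Each pair satisfies (S1) and (S2). For all three together, $D$ is $i\to j\leftarrow i'$, and (S2) fails in $S_3$. The first two studies each certify one cause of $j$, and the selection on $j$ in the third would have made these causes adjacent.

## 6. Ancestral graphs

*Arrows produced by confounding.* The map $\alpha_{\rm SG.AG}$ creates an arrow $i\to j$ when a child of $i$ is both an ancestor of $j$ and joined to $j$ by an arc. If one child plays this role for two nodes $j$ and $j'$, then these become adjacent. Non-adjacent nodes therefore compete for the children of $i$. Both results of this section rest on this competition.

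We consider four notions: compatibility and strong compatibility, each for AGs and for the independence models that AGs induce. By (2.1), strong compatibility of AGs implies the other three, and each of the four implies compatibility of the models.

**Theorem 3.** *Deciding each of the four notions is NP-complete. This remains true when the input consists of two DAGs $A_1\subseteq A_2$.*

**Theorem 4.** *For every $r\ge1$ there are DAGs $A_0,\dots,A_r$ on a common node set such that any $r$ of them are strongly compatible as AGs, but $\mathcal J_m(A_0),\dots,\mathcal J_m(A_r)$ are incompatible.*

## 7. The relationship between the three types

**Corollary 2.** *The Helly numbers and the complexity of the decision problems are as follows.*

| Objects | Compatibility | Strong compatibility | Complexity of both |
|---|---|---|---|
| RGs | 2 | 2 | polynomial |
| SGs | 2 | 3 | polynomial |
| AGs | ∞ | ∞ | NP-complete |
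| Independence models | ∞ | ∞ | NP-complete |

*Proof.* A violation of (4.1) involves one graph. A violation of Theorem 1, Theorem 2(a) or (S1) involves at most two, and a violation of (S2) at most three. All these conditions can be checked in polynomial time. The pair $Y,Y'$, read as RGs or as SGs, and Example 2 give the lower bounds. The last two rows are Theorems 3 and 4. ∎

The three types induce the same independence models, so the table measures the additional information that RGs and SGs carry. Passing from an RG to an SG erases colliders among the ancestors of the selection nodes, and two other studies may be needed to recover one. Passing to an AG also erases which mediator is confounded, and finding a consistent choice of mediators is hard.

## 8. Discussion on the comparison of studies

*Unequal node sets.* Compatibility still makes sense when study $t$ observes its own set $N_t$ and divides all other nodes of $G$ between $M_t$ and $C_t$. Theorems 1 and 2 have no efficient extension to this setting unless P = NP.

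**Theorem 5.** *Compatibility and strong compatibility are NP-hard for two RGs, or two SGs, on different node sets.*

*Linear triangular systems.* Suppose that each variable is a linear function of its parents in $G$ plus an independent Gaussian residual of positive variance. Two studies then give a pair of covariance matrices for $N$, conditional on $C_1$ and on $C_2$ respectively. Call the set of all such pairs, as the parameters vary, the *joint model*. One might hope that a richer class of graphs or hypergraphs on $N$ would record it. No finite class does.

**Theorem 6.** *There are DAGs $G_1,G_2,\dots$, each with three observed nodes and two studies, that all generate the same pair of RGs, of SGs and of AGs, but whose joint models have pairwise different closures.*

The proof conditions on nodes that have children. We do not know whether the statement holds for selection indicators.

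## Appendix: Proofs

We begin with three lemmas on the generating functions. Given a study $(M,C)$, call a walk in $G$ *active* if its colliders are in $\mathrm{An}(C)$ and its non-colliders are in $M$.

**Lemma 1.** *Every edge of $\alpha_{\rm RG}(G;M,C)$ is endpoint-identical to an active walk. Every active path between two nodes of $N$ is endpoint-identical to an edge of this graph.*

*Proof.* The first claim follows by induction on the added edges, by concatenating the walks for the two edges of a V. For the second, remove the inner nodes of the path one at a time by closing Vs. This does not change the arrowheads at the remaining nodes. ∎

**Lemma 2.** *Let $H=\alpha_{\rm RG}(G;M,C)$, $S=\alpha_{\rm SG}(G;M,C)$ and $U=N\cap\mathrm{An}(C)$, and let $P$ be the population graph.*

*(a) $P$ is an ADMG. It contains $i\to j$ if and only if $G$ has a directed path from $i$ to $j$ whose inner nodes are hidden.*

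*(b) A node of $N\setminus U$ has the same children in $H$, $S$ and $P$, and none of them is in $U$.*

*(c) Every collider V of $H$ with inner node in $U$ is closed. The anchored nodes of $H$ and the headed nodes of $S$ lie outside $U$.*

*(d) If the nodes of $C$ are childless, then $P\subseteq H$.*

*Proof.* Let $i\in N\setminus U$. An active walk that starts with an arrow out of $i$ has no collider, since the first one would be a descendant of $i$ in $\mathrm{An}(C)$. It is therefore a directed path with hidden inner nodes. Conversely, every such path from $i$ avoids $\mathrm{An}(C)$, and so it is active.

With $C=\varnothing$, this and Lemma 1 give (a). In general they give (b) for $H$ and $P$. Removing arrowheads at $U$ neither creates nor changes an arrow out of $i$, so (b) also holds for $S$.

The first claim of (c) holds because the algorithm has terminated. Together with (b), it gives the claim about anchored nodes. The claim about headed nodes is the definition of $\alpha_{\rm SG}$.

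For (d), every edge at a childless node has an arrowhead there, at every stage of the algorithm. So the run that produces $P$ uses only non-colliders in $M$, and each of its steps is allowed in the run that produces $H$. ∎

**Lemma 3.** *Let $H_1,\dots,H_k$ be graphs on $N$ that satisfy (4.1), and let $U_t\subseteq N$ be such that*

1. *in $H_t$, all endpoints of lines and all parents of nodes of $U_t$ lie in $U_t$;*
2. *every collider V of $H_t$ with inner node in $U_t$ is closed.*

*Let $P$ be an ADMG with $\mathrm{ch}_P(i)=\mathrm{ch}_{H_t}(i)$ whenever $i\notin U_t$. Then there are a DAG $G$ with population graph $P$ and studies with*

$$\alpha_{\rm RG}(G;M_t,C_t)=H_t,\qquad N\cap\mathrm{An}(C_t)=U_t.$$

*If $P\subseteq H_t$ for all $t$, then the nodes of all $C_t$ can be taken to be childless.*

*Proof. Step 1: collider walks.* Consider a walk in $H_t$ between $a\ne b$ whose inner nodes are all colliders in $U_t$. We claim that it is endpoint-identical to an edge of $H_t$.

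Take a shortest counterexample. If an inner node had two different neighbours on it, condition 2 would shorten it. So the walk alternates between $a$ and $b$ and has at least three edges. Its first edge has an arrowhead at $b$, its second is an arc, and its last has an arrowhead at $a$.

If the walk has arrowheads at both ends, the arc is the required edge. If it has an arrowhead at just one end, the first or the last edge is. If it has none, these two edges are $a\to b$ and $b\to a$, and (4.1) supplies the line. This proves the claim.

*Step 2: the construction.* Start with the node set $N$ and no edges. Add the following *gadgets*, each with its own new hidden nodes.

| For each | Gadget |
|---|---|
| arrow $i\to j$ of $P$ | $i\to g\to j$ |
| arc $i\leftrightarrow j$ of $P$ | $i\leftarrow g\to j$ |
| $t$ and line $i-j$ of $H_t$ | $i\to s\leftarrow j$ |
| $t$ and arrow $i\to j$ of $H_t$ with $i\in U_t$ | $i\to s\leftarrow l\to j$ |
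| $t$ and arc $i\leftrightarrow j$ of $H_t$ | $i\leftarrow l\to s\leftarrow l'\to j$ |
| $t$ and node $i\in U_t$ | $i\to s$ |

The resulting graph $G$ is acyclic because $P$ is. Let $C_t$ consist of the nodes $s$ created for $t$, together with the nodes $g$ of those edges of $P$ that are not in $H_t$. Let $M_t$ consist of the other hidden nodes. If $P\subseteq H_t$, then the nodes of $C_t$ are childless.

Every parent of a node of $C_t$ is either in $U_t$ or is hidden and parentless. Also, $U_t$ contains the parents in $P$ of its members: an arrow of $P$ from outside $U_t$ lies in $H_t$, so it ends outside $U_t$ by condition 1. With the last row of the table, this gives $N\cap\mathrm{An}(C_t)=U_t$.

*Step 3: the generated graph.* Every edge of $H_t$ has a gadget that is an endpoint-identical active path. For an arrow from outside $U_t$, this is its gadget as an edge of $P$. By Lemma 1, all edges of $H_t$ are generated.

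Conversely, take an active walk between $a\ne b$ in $N$ and cut it at its visits to $N$. Each piece stays within one gadget, and each inner visit to $N$ is a collider in $U_t$.

A piece that returns to its starting node leaves and enters it by the same arrow. If that arrow pointed away from the node, both ends of the piece would be ends of the walk, contrary to $a\neq b$. So the piece has arrowheads at both ends. Deleting it preserves the remaining colliders and the arrowheads at the ends of the walk.

Every other piece crosses a gadget and is endpoint-identical to the corresponding edge. This edge is in $H_t$. Indeed, a gadget created for another study is blocked by its childless node $s\notin C_t$, and the gadget of an edge of $P$ outside $H_t$ is blocked by the non-collider $g\in C_t$. Step 1 now shows that the whole walk is endpoint-identical to an edge of $H_t$. By Lemma 1, no other edge is generated.

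Finally, with an empty conditioning set, an active walk between distinct nodes of $N$ is a single gadget from the first two rows. So the population graph is $P$. ∎

**Proof of Proposition 1.** If $a\notin\mathrm{An}(C)$, then Lemma 2(b) would put both arrows in $P$, contradicting Lemma 2(a). So $a\in\mathrm{An}(C)$, and likewise $b\in\mathrm{An}(C)$.

The arc was generated by closing a V $\langle a,x,b\rangle$ with arrowheads at $a$ and $b$. Before $M\cup C$ is deleted, the collider V $\langle a,b,x\rangle$ that starts with $a\to b$ is closed. So is the collider V $\langle b,a,x\rangle$ that starts with $b\to a$. The two closing edges form a V $\langle a,x,b\rangle$ with no arrowheads at $a$ or $b$, and with as many arrowheads at $x$ as the original V. Closing it gives $a-b$. ∎

**Proof of Theorem 1.** By Lemma 2(b) and (c), a node anchored in $H_t$ has the same children in $H_t$ and in the population graph $P$. Hence $D\subseteq P$. Under strong compatibility, Lemma 2(d) also gives $P\subseteq H_t$. This proves the necessity of all the stated conditions.

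Conversely, let $U_t$ be the set of nodes that are not anchored in $H_t$. Conditions 1 and 2 of Lemma 3 hold because $H_t$ is ribbonless and children of anchored nodes are anchored. So Lemma 3 realises every $P$ described in (a). It also realises every $P$ described in (b), with childless $C_t$, because for $i\notin U_t$

$$\mathrm{ch}_{H_t}(i)\subseteq\mathrm{ch}_D(i)\subseteq\mathrm{ch}_P(i)\subseteq\mathrm{ch}_{H_t}(i).$$

It remains to show that $P=D$ qualifies. Under either criterion, $\mathrm{ch}_D(i)=\mathrm{ch}_{H_t}(i)$ whenever $i$ is anchored in $H_t$. A directed cycle of $D$ contains a node anchored in some $H_t$. Following the cycle from that node shows that it is a cycle of anchored nodes in $H_t$, which is impossible. So $D$ is acyclic. ∎

**Proof of Theorem 2.** *Necessity.* By Lemma 2(b) and (c), a node headed in $S_t$ has the same children in $S_t$ and $P$. This gives the condition in (a), and also $D\subseteq P$.

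Under strong compatibility, $D\subseteq P\subseteq H_t:=\alpha_{\rm RG}(G;M_t,C_t)$, which gives (S1). In the situation of (S2), $j$ has lost its arrowheads in passing from $H_t$ to $S_t$. So $j\in\mathrm{An}(C_t)$, and Lemma 2(c) gives the line $i-i'$.

*Sufficiency.* Let $U_t$ be the set of nodes that are not headed in $S_t$. Under the condition in (a), $\mathrm{ch}_D(i)=\mathrm{ch}_{S_t}(i)$ for $i\notin U_t$. The same follows from (S1), because a headed node is not an endpoint of a line. As in the previous proof, $D$ is acyclic.

For (a), apply Lemma 3 with $H_t=S_t$ and $P=D$. Its hypotheses hold since $S_t$ is acyclic, has all its lines within $U_t$, and has no arrowheads at $U_t$. The generated RG and SG are both $S_t$.

For (b), take $H_t=S_t\cup D$ and $P=D$. An edge of $H_t$ with an arrowhead at $j\in U_t$ is an arrow $i\to j$ of $D$. By (S1), $i-j$ is then in $S_t$, so $i\in U_t$. This gives condition 1, and (S2) gives condition 2. The ends of an arc lie outside $U_t$, where $H_t$ agrees with the acyclic graph $S_t$, so (4.1) is vacuous.

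Lemma 3 generates the graphs $H_t$ with childless $C_t$. Removing the arrowheads at $U_t$ turns $H_t$ into $S_t$, again by (S1). ∎

*Known results used for Section 6.* Fix a study, and let $\mathcal J=\alpha(\mathcal J_m(G);M,C)$. Call $x,y\in N$ *separable* if $\langle x,y\mid Z\rangle\in\mathcal J$ for some $Z$. Ancestors are taken in $G$.

- (F1) The nodes $x,y$ are inseparable if and only if $G$ has an *inducing path* between them. This is a path with its non-colliders in $M$ and its colliders in $\mathrm{An}(\{x,y\}\cup C)$ [7, Theorem 4.2].
- (F2) Join each inseparable pair $x,y$, with an arrowhead at $x$ exactly when $x\notin\mathrm{An}(\{y\}\cup C)$. The result is a maximal AG that induces $\mathcal J$ [7, Section 4].
- (F3) DAGs are maximal AGs. Markov equivalent maximal AGs have the same adjacencies, and the same collider Vs with non-adjacent ends. Markov equivalence of AGs can be decided in polynomial time, after completing them to maximal AGs [1, 7].

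All nodes of an inducing path lie in $\mathrm{An}(\{x,y\}\cup C)$. Conversely, suppose that a walk between $x$ and $y$ lies in this set and has its non-colliders in $M$. Then $x$ and $y$ are inseparable. To see this, cut out the part between two occurrences of a node until a path remains. A merged occurrence is a non-collider only if one of the two original occurrences was.

For $j\in N$, let $K(j)$ be the set of $z\in N\setminus\{j\}$ for which some walk from $z$ to $j$ has an arrowhead at $z$, lies in $\mathrm{An}(\{j\}\cup C)$, and has its non-colliders in $M$.

**Lemma 4.** *(a) If $j$ and $j'$ are separable, then $K(j)\cap K(j')=\varnothing$.*

*(b) Let $p,i,j\in N$ satisfy $i\notin\mathrm{An}(\{p\}\cup C)$, $i\in\mathrm{an}(j)$ and $j\notin\mathrm{ch}_P(i)$. If $i$ is inseparable from both $p$ and $j$, while $p$ and $j$ are separable, then $\mathrm{ch}_P(i)\cap K(j)\ne\varnothing$.*

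*Proof.* (a) Two such walks from a common node $z$ would join, with $z$ as a collider, into a walk showing that $j$ and $j'$ are inseparable.

(b) An inducing path between $p$ and $i$ has an arrowhead at $i$. Otherwise $i$ would be an ancestor of $p$ or of a collider in $\mathrm{An}(\{p,i\}\cup C)$, and both are impossible.

Let $\pi$ be an inducing path between $i$ and $j$. It lies in $\mathrm{An}(\{j\}\cup C)$. If it had an arrowhead at $i$, then joining the two paths would show that $p$ and $j$ are inseparable. So $\pi$ starts with an arrow out of $i$.

Since $j\notin\mathrm{ch}_P(i)$, the path $\pi$ is not directed. Let $v$ be its first collider. As a descendant of $i$, the node $v$ is outside $\mathrm{An}(C)$, so there is a directed path from $v$ to $j$. Let $z$ be the first observed node on this path, possibly $v$ itself. Then $z\in\mathrm{ch}_P(i)$, and in particular $z\ne j$.

Walk backwards from $z$ to $v$, and then along $\pi$ to $j$. This walk has an arrowhead at $z$, and all hidden descendants of $i$ are in $M$. Hence $z\in K(j)$. ∎

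**Lemma 5.** *Suppose that $\mathcal J=\mathcal J_m(A)$ for a DAG $A$ containing $p\to i\leftarrow q$, with $p,q$ non-adjacent.*

*(a) We have $i\notin\mathrm{An}(\{p,q\}\cup C)$. Every node of $\mathrm{ch}_P(i)$ is adjacent to $i$ in $A$ and differs from $p$ and $q$.*

*(b) If $A$ also contains $i\to b\to j$, with $p,b$ non-adjacent and $i,j$ non-adjacent, then $i\in\mathrm{an}(j)$ in $G$.*

*Proof.* By (F3), the graph of (F2) has a collider at $i$ between $p$ and $q$. This gives the first claim. A directed path from $i$ with hidden inner nodes therefore avoids $C$, so it is inducing, and it cannot end at $p$ or $q$. This proves (a).

For (b), the V $\langle p,i,b\rangle$ is not a collider in the graph of (F2), so $i\in\mathrm{an}(b)$. Then $b\notin\mathrm{An}(\{i\}\cup C)$, and the edge between $i$ and $b$ has an arrowhead at $b$. As $\langle i,b,j\rangle$ is not a collider either, $b\in\mathrm{an}(j)$. ∎

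**Proof of Theorem 3.** For membership in NP, guess SGs $S_1,\dots,S_k$ and check the relevant part of Theorem 2. Then check that $\alpha_{\rm SG.AG}(S_t)$ is equal, or Markov equivalent, to the $t$th input. This is correct by (2.1) and takes polynomial time by (F3).

For hardness we use the NP-complete problem SET SPLITTING [4, SP4]. Given a family $\mathcal E$ of non-empty subsets of a set $X$, it asks for a partition $X=X_1\cup X_2$ such that every $e\in\mathcal E$ meets both parts.

Take the nodes $p,q,j_1,j_2$ together with the members of $\mathcal E$ and of $X$. Let $A_1$ have the arrows

$$p\to e\leftarrow q\quad(e\in\mathcal E),\qquad e\to x\quad(x\in e),\qquad j_1\leftarrow x\to j_2\quad(x\in X).$$

Let $A_2$ have, in addition, all arrows $e\to j_1$ and $e\to j_2$.

($\Rightarrow$) Given a splitting, let $S_1=A_1$. Let $S_2$ be $A_1$ with the arcs $x\leftrightarrow j_u$ for $x\in X_u$, $u=1,2$. These SGs are strongly compatible by Corollary 1.

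The map $\alpha_{\rm SG.AG}$ fixes $S_1$. In $S_2$ each $x$ meets only one arc, so the first step closes exactly the Vs $e\to x\leftrightarrow j_u$. This adds all arrows $e\to j_u$, and the second step removes the arcs. The result is $A_2$. So $A_1$ and $A_2$ are strongly compatible as AGs.

($\Leftarrow$) Suppose that the two models are compatible. Lemma 5 in study 1 shows that every $e$ is an ancestor in $G$ of $j_1$ and $j_2$, and that $\mathrm{ch}_P(e)$ consists of elements of $e$. Lemma 5(a) in study 2 gives $e\notin\mathrm{An}(\{p\}\cup C_2)$.

By Lemma 4 in study 2, the sets $K(j_1)$ and $K(j_2)$ are disjoint and both meet every $e$. So $X_1=X\cap K(j_1)$ and its complement form a splitting.

Each of the four notions lies between the two just used, so each is equivalent to the existence of a splitting. ∎

**Proof of Theorem 4.** Let $s$ range over $1,\dots,r$ and $u$ over $0,\dots,r$. Let $B$ be the DAG with the arrows

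$$p\to i\leftarrow q,\qquad i\to b_s\to c_s,\qquad b_s\to j_u\leftarrow c_s.$$

For $t\ge1$, let $A_t$ be $B$ with the arrows $i\to c_s$ for $s\ne t$. Let $A_0$ be $B$ with all arrows $i\to c_s$ and $i\to j_u$.

Suppose that all the models are compatible. Lemma 5 in studies $1,\dots,r$ shows that $i$ is an ancestor of every $j_u$, and that $\mathrm{ch}_P(i)\subseteq\{b_1,\dots,b_r\}$. By Lemmas 5(a) and 4 in study 0, the $r+1$ sets $K(j_u)$ are disjoint and each meets $\mathrm{ch}_P(i)$. This is impossible.

Now omit one graph $A_w$. By Corollary 1, it suffices to find ADMGs $S_t$, $t\ne w$, with common arrows and with $\alpha_{\rm SG.AG}(S_t)=A_t$. Use the arrows of $B$, together with $i\to c_w$ if $w\ge1$.

For $t\ge1$, give $S_t$ the arcs $b_s\leftrightarrow c_s$ for $s\ne t$. The first step of $\alpha_{\rm SG.AG}$ supplies exactly the arrows $i\to c_s$ for $s\ne t$. The second step removes the arcs, leaving $A_t$.

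If $w\ge1$, give $S_0$ the arcs

$$b_s\leftrightarrow c_s\quad(s\ne w),\qquad b_s\leftrightarrow j_s\quad(\text{all }s),\qquad c_w\leftrightarrow j_0.$$

The first step adds $i\to c_s$ and $c_s\leftrightarrow j_s$ for $s\ne w$, and $i\to j_u$ for all $u$. It adds nothing else. Indeed, the inner node of a relevant V is some $b_s$ or $c_s$, whose parents are among $i$ and $b_s$. Moreover, the arcs now form the disjoint cliques $\{b_s,c_s,j_s\}$ for $s\neq w$, $\{b_w,j_w\}$ and $\{c_w,j_0\}$. Every arc is parallel to an arrow, so the second step leaves $A_0$. ∎

**Proof of Theorem 5.** We again reduce from SET SPLITTING. Write $\bar t=3-t$.

Both graphs contain $p,q,i$ and the *sinks* $j_x$ for $x\in X$ and $j_e^1,j_e^2$ for $e\in\mathcal E$. Graph $H_t$ also has *private* nodes $x^t$ and $e^t$. Put $T_x=\{j_x\}\cup\{j_e^1,j_e^2:e\ni x\}$. The arrows of $H_t$ are

$$p\to i\leftarrow q,\qquad i\to x^t\to j\quad(j\in T_x),\qquad i\to e^t\to j_e^t.$$

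Every two nodes of $H_t$ other than $p,q,i$ are also joined by an arc.

($\Rightarrow$) Given a splitting, let $G$ contain $p\to i\leftarrow q$ and all arrows $e^t\to j_e^t$. For each $t$ and $x\in X_t$, add

$$i\to x^t\to x^{\bar t}\to j\quad(j\in T_x),\qquad x^t\to e^{\bar t}\quad(e\ni x).$$

Finally, add one hidden parent of all sinks and private nodes. By Lemmas 1 and 2(a), marginalising onto the nodes of $H_t$, without conditioning, gives $H_t$. In particular, the arrow $i\to e^t$ arises because $e$ meets $X_{\bar t}$.

($\Leftarrow$) Let $G$ generate both graphs. The node $i$ is anchored and headed in both. By Lemma 2, a directed path of $G$ between nodes of $H_t$ other than $p,q$ restricts to a directed path of $H_t$. Conversely, every directed path of $H_t$ between such nodes arises in this way. So a directed path of $G$ from $i$ to a sink contains exactly one private node of each $H_t$, and that node is a parent of the sink in $H_t$.

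A directed path from $i$ to $j_x$ thus contains both $x^1$ and $x^2$. Put $x$ in $X_t$ if $x^t$ is an ancestor of $x^{\bar t}$ in $G$.

A directed path from $i$ through $e^t$ to $j_e^t$ contains some $x^{\bar t}$ with $x\in e$. This node precedes $e^t$, since $e^t$ is not an ancestor of $j_x$. Since $x^t$ is not an ancestor of $e^t$, we get $x\in X_{\bar t}$. So every $e$ meets both parts. ∎

**Proof of Theorem 6.** Let $G_L$ have the observed nodes $x,a,y$ and the arrows

$$x\to h_1\to\dots\to h_L\to y,\qquad a\to v_l\to s_l\leftarrow h_l\quad(l=1,\dots,L).$$

Take $C_1=\{v_1,\dots,v_L\}$ and $C_2=\{s_1,\dots,s_L\}$. For all $L$ and all three types, study 1 gives the single edge $x\to y$, and study 2 gives $x-a$ and $x\to y\leftarrow a$.

*Observable quantities.* In study 1, let $\beta$ and $R$ be the slope and residual variance in the regression of $y$ on $x$, and let $\mu=1/\operatorname{var}(a)$. In study 2, let $Q$ be the concentration matrix of $(x,a,y)$, also viewed as a quadratic form. For $\beta\ne0$, put

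$$E=Q(1/\beta,1,1),\qquad\theta=-RQ_{xy}/\beta.$$

All five quantities are continuous functions of the pair of covariance matrices. We claim that, in the joint model of $G_L$,

$$\beta\ne0\ \text{ and }\ ER\le\tfrac14\quad\Longrightarrow\quad\theta\ge(3+8R\mu)^{-L}.\tag{A.1}$$

Put $h_0=\beta x$ and $h_{L+1}=y$. Rescale the hidden $h_l$ so that each difference $h_l-h_{l-1}$, $l=1,\dots,L+1$, is a residual, with variance $\omega_l$. Then $R=\sum_l\omega_l$.

Write $v_l=c_la+\varepsilon_l$ and $s_l=d_lh_l+f_lv_l+\varepsilon_l'$, with residual variances $\tau_l$ and $\tau_l'$. Let $\omega_x,\omega_a$ be the variances of $x,a$ before conditioning. Then $\mu=1/\omega_a+\sum_lc_l^2/\tau_l$. Gaussian marginalisation minimises the quadratic form over the hidden variables, so

$$Q(x,a,y)=\frac{x^2}{\omega_x}+\frac{a^2}{\omega_a}+\min_{h_1,\dots,h_L}\left\{\sum_{l=1}^{L+1}\frac{(h_l-h_{l-1})^2}{\omega_l}+\sum_{l=1}^L(\delta_lh_l+\gamma_la)^2\right\},$$

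where $(\delta_l,\gamma_l)=(d_l,f_lc_l)/(\tau_l'+f_l^2\tau_l)^{1/2}$. In particular, $\gamma_l^2\le c_l^2/\tau_l\le\mu$.

At the minimiser for $(1/\beta,1,1)$, the Cauchy–Schwarz inequality gives $(h_l-1)^2\le ER\le\frac14$. Hence $|\delta_l|/2\le|\delta_lh_l|\le\sqrt E+\sqrt\mu$, and so

$$1+R\delta_l^2\le1+8R(E+\mu)\le3+8R\mu.\tag{A.2}$$

At the minimiser for $(0,0,1)$, put $I_l=(h_l-h_{l-1})/\omega_l$. Differentiating $Q$ with respect to $x$ gives $Q_{xy}=-\beta I_1$, so $\theta=RI_1$. The minimiser satisfies

$$I_{l+1}=I_l+\delta_l^2h_l,\qquad h_l=\sum_{u\le l}\omega_uI_u,\qquad h_{L+1}=1.\tag{A.3}$$

Thus the $I_l$ are positive and non-decreasing, and $h_l\le RI_l$. It follows that

$$1\le RI_{L+1}\le\theta\prod_{l=1}^L(1+R\delta_l^2).$$

Together with (A.2), this proves (A.1).

*Separating the models.* In $G_L$, let all coefficients along the chain and all $\omega_l$ equal 1, so that $\beta=1$ and $R=L+1$. For $\lambda>0$, take

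$$c_l=d_l=1,\qquad f_l=-1,\qquad\tau_l=\tau_l'=\frac1{2\lambda},\qquad\omega_x=\omega_a=10R.$$

Then $\delta_l=-\gamma_l=\sqrt\lambda$, $ER=\frac15$ and $\mu=2L\lambda+1/(10R)$. By (A.3), $I_{l+1}\ge\lambda I_l$ and $I_{L+1}\le1$. Hence $\theta\le R\lambda^{-L}$.

For large $\lambda$, this pair of covariance matrices satisfies

$$\beta\ne0,\qquad ER<\tfrac14,\qquad\theta<(3+8R\mu)^{-(L-1)}.$$

These conditions are open. By (A.1), the pair lies outside the closure of the joint model of $G_{L'}$ for every $L'<L$. ∎
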